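\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{op}[theorem]{Open Problem}
\newcommand{\R}{\mathbb{R}}

\title{Exponential Lower Bounds for Pivot Rules Tuned to the Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pivot rule often has free parameters, such as an auxiliary objective, a preconditioner, or the weights of a neural network. We show that tuning polynomially many parameters after seeing the input does not prevent exponential behavior. We consider rules that totally order the improving neighbors by semialgebraic comparisons of their coordinates and those of the current vertex. For every family of such rules, we construct one linear program on a simple $2n$-dimensional polytope on which every member takes at least $2^n$ pivots. Its encoding length is polynomial in $n$, the number of parameters, and the logarithm of the number and degrees of the defining polynomials. We also construct polytopes with $O(n^4k)$ facets on which every curve of nonzero objectives between two given vertices has exponentially many optima, provided it meets each linear hyperplane at most $k$ times. In contrast, any two vertices of a combinatorial $n$-cube are joined by a shadow path of length at most $n$, which answers a question of Black.
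\end{abstract}

\maketitle

\section{Introduction}

The simplex method maximizes a linear function on a polytope by following improving edges, and a \textbf{pivot rule} decides which edge to follow. The classical lower bounds \cite{KM,Jer,GS,AZ} fix a rule and then build a bad linear program for it. They leave room for a natural response: keep the form of the rule, and adjust its parameters to the instance. One may rescale the space, choose an auxiliary objective, guess where the optimum lies, or train a scoring function.

Black \cite{Bla} showed that this response fails for two families. He found one linear program that is exponential for all shadow rules, and another that is exponential for steepest edge in all norms that give the coordinate vectors length one. His proofs do not bound the encoding length. He asked whether some shadow rule is weakly polynomial, and he singled out the norms $\|Ax\|_2$ as a case that his method misses. He also raised the question of one example for all positively homogeneous normalizations, and explained why it should be hard: on a generic polytope, an unrestricted normalization can select any monotone path \cite{BDLS}.

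There has been progress in several directions since. Black and Xue \cite{BX} made every shadow path from a minimum to a maximum exponentially long. Disser, Loho, Maat and Mosis \cite{DLMM}, following \cite{DM}, proved lower bounds for rules that use rankings by index, reduced cost and improvement. The recent disproof of the polynomial Hirsch conjecture \cite{Hirsch} gives a superpolynomial bound for every rule. That approach cannot give an exponential one, because a $d$-polytope with $m$ facets always has a monotone path of length $m^{O(\log d)}$ to the optimum \cite{Kal}.

We prove an exponential bound that needs no convexity, homogeneity or continuity of the rule. Take the objective to be the first coordinate. A \textbf{comparison rule} on $\R^d$ assigns to every $v\in\R^d$ a strict total order $\succ_v$ on $\{u:u_1>v_1\}$. At a vertex $v$, it moves to the greatest improving neighbor. A family of comparison rules has \textbf{complexity} $(p,L)$ if it is indexed by parameters $a$ in some subset of $\R^p$, and the truth of $u\succ^a_v u'$ is determined by the signs of at most $2^L$ polynomials in $(a,v,u,u')$ of degree at most $2^L$.

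\begin{theorem}\label{thm:main}
Let $n\ge3$, $p,L\ge1$ and $k\ge0$. For every family of comparison rules on $\R^{2n}$ of complexity $(p,L)$, there are a simple rational $2n$-polytope $P$ and a vertex of $P$ from which every rule in the family takes at least $2^n$ pivots to maximize $x_1$. This remains true if the rule may be replaced by another member of the family up to $k$ times during the run. The number of facets and the encoding length of $P$ are polynomial in $n$, $p$, $L$ and $k$.
\end{theorem}

The parameters are arbitrary real numbers, and they may be chosen with full knowledge of $P$. The polynomials may have exponential degree, so all short programs fit into one family. A \textbf{scoring program of size $s$} is a loop-free program with at most $s$ instructions, each an arithmetic operation or a branch on a sign. It may use arbitrary real constants, and it returns a score $f(v,u)$ whenever $u_1>v_1$. Its pivot rule chooses the improving neighbor of highest score, with ties broken lexicographically.

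\begin{cor}\label{cor:programs}
For all $n\ge3$ and $s\ge1$, there is one linear program on a simple $2n$-polytope, with a starting vertex and with encoding length polynomial in $n$ and $s$, on which every scoring program of size $s$ takes at least $2^n$ pivots.
\end{cor}

Already with $s=O(n^2)$, the same linear program defeats all shadow rules, steepest edge in all norms $\|Ax\|_2$, and greatest improvement. It also defeats the rule that is told an optimal solution and moves to the improving neighbor closest to it. In particular, no shadow rule is weakly polynomial, which answers \cite[Open Problem~3.4]{Bla} with an exponential bound. Larger $s$ covers ReLU networks of any prescribed polynomial size, even if they are trained on the instance itself.

The theorem has three restrictions. First, a comparison sees only three points and the parameters. It does not see the tableau or the numbering of the variables, so our class is incomparable with that of \cite{DLMM}. Second, the objective is constant on some edges of $P$, and tie-breaking must be part of the comparison rule. Third, the size of $P$ grows with the complexity of the family. Some such dependence is necessary, since quasi-polynomially many parameters can store a shortest monotone path. We do not settle Black's question for all normalizations at once.

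Our other results concern shadows. A shadow path lists the optima along a segment of objectives. Bending the segment a limited number of times does not help, even when the resulting path is not monotone. Say that a continuous curve $y:[0,1]\to\R^d\setminus\{0\}$ has \textbf{order at most $k$} if the preimage of every linear hyperplane has at most $k$ connected components. Examples are polygonal curves with $k$ pieces and polynomial curves of degree $k$.

\begin{theorem}\label{thm:curves}
For $n\ge2$ and $k\ge1$, there are a simple $(n+1)$-polytope with $O(n^4k)$ facets and two vertices $u,v$ with the following property. Every curve of order at most $k$ from the normal cone of $u$ to that of $v$ meets the interiors of the normal cones of at least $2^n-1$ vertices.
\end{theorem}

Black asked whether a combinatorial cube can have two vertices joined only by exponential shadow paths \cite[Open Problem~3.5]{Bla}. Here tuning does succeed.

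\begin{theorem}\label{thm:cubes}
Any two vertices of a polytope combinatorially equivalent to the $n$-cube are joined by a shadow path of length at most $n$.
\end{theorem}

\section{Background}

The \textbf{normal cone} of a vertex consists of the objectives maximized there. Suppose that $w$ is maximized only at the starting vertex. If $w$ is generic, the maximizers of $w+\lambda c$ for $\lambda\ge0$ form a $c$-monotone path, called a \textbf{shadow path}. At a vertex $v$, it chooses the improving neighbor $u$ that maximizes $w^{\intercal}(u-v)/c^{\intercal}(u-v)$.

Throughout, $N=2^n$. We use the following Klee--Minty cube, where $y_0=0$:
\[
C=\{y\in\R^n:\ y_{i-1}\le y_i\le 2^i-1-y_{i-1}\text{ for }1\le i\le n\}.
\]
By induction on $n$, the coordinate $y_n$ takes each of the values $0,\dots,N-1$ at exactly one vertex. Cubes of this kind are known to have large shadows \cite{GHOT}. Here this takes one line. Every vertex satisfies $y_i^2-y_{i-1}^2=(2^i-1)(y_i-y_{i-1})$, so the linear function
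\[
q(y)=\sum_{i=1}^n(2^i-1)(y_i-y_{i-1})=(N-1)y_n-\sum_{i<n}2^iy_i
\]
equals $y_n^2$ at every vertex. For an integer $0\le j<N-1$, the function $q-(2j+1)y_n+j(j+1)$ is therefore nonnegative on $C$. It vanishes at just the two vertices with $y_n\in\{j,j+1\}$, so these are adjacent. Let $\gamma$ be the path through all vertices in order, parametrized by $y_n$. Then $\gamma(t)$ is the unique minimizer of $q$ on $C\cap\{y_n=t\}$.

We also use \textbf{lexicographic perturbation}. Number the inequalities of a full-dimensional rational polytope $Q$, and relax the $i$-th by $\varepsilon^i$. For small $\varepsilon>0$ the resulting polytope $Q_\varepsilon$ is simple. As $\varepsilon\to0$, each of its vertices tends to a vertex of $Q$. Each of its edges either collapses or tends to a parallel edge of $Q$. By Cramer's rule, an $\varepsilon$ of polynomial encoding length suffices.

Finally, we need two facts from real algebraic geometry. The zero set in $\R^\nu$ of a polynomial of degree at most $\Delta\ge1$ has at most $(2\Delta)^\nu$ connected components \cite{Mil}. Any $S$ polynomials of degree at most $\Delta$ on $\R^p$ realize at most $(c_0S\Delta)^p$ sign vectors, where $c_0$ is an absolute constant \cite{War,PR}. The first fact has the following standard consequence.

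\begin{lem}\label{lem:grid}
Divide $[0,1]^\nu$ into $G^\nu$ equal closed cells, where $G\ge2$. The zero set $Z$ of a nonzero polynomial of degree at most $\Delta$ meets at most $(32\Delta)^\nu G^{\nu-1}$ of them.
\end{lem}

\begin{proof}
Cover the cube by $(G+1)^\nu$ cells of a generic translate of the grid, so that no grid vertex lies in $Z$. If $Z$ meets a translated cell, let $F$ be a minimal face of that cell meeting $Z$. Then $\dim F\ge1$, and $Z$ misses the boundary of $F$. Hence the relative interior of $F$ contains a whole component of $Z\cap\operatorname{aff}F$. There are at most $2^\nu(G+2)^{\nu-1}$ possible flats $\operatorname{aff}F$, each with at most $(2\Delta)^\nu$ components. Each face lies in at most $2^\nu$ translated cells, and each of those meets at most $2^\nu$ original cells. Multiplying these numbers gives the bound.
\end{proof}

\section{One Linear Program for a Whole Family of Rules}

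Black's proof for steepest edge compresses a cube until its edges are nearly parallel. We build on that idea, but the rule is now unknown and may look at lengths and positions. We first construct a long path along which all improving neighbors of a vertex have the same height. After compression, these neighbors lie almost on one tiny segment, whose location and direction we may choose. A semialgebraic order is monotone along most such segments, so every rule follows the long path for a constant fraction of our choices. Polynomially many choices then catch the entire family, and we join them into one polytope.

Write points of $\R^{2n}$ as $(\theta,z,\xi)\in\R\times\R\times\R^r$, where $r=2n-2$. The objective is the \textbf{height} $\theta$. The coordinate $z$ is needed only for joining, so we begin in $(\theta,\xi)$-space. Let
\[
y=(\xi_1,\dots,\xi_{n-1},\theta/2),\qquad y'=(\xi_n,\dots,\xi_{r},(\theta-1)/2),
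\]
and define
\[
D=\{(\theta,\xi):y\in C,\ y'\in C\},\qquad \zeta(\xi)=\sum_{i<n}2^i(y_i+y_i').
\]
Let $\pi(t)\in D$ be the point with $y=\gamma(t/2)$ and $y'=\gamma((t-1)/2)$. By the formula for $q$, it is the unique maximizer of $\zeta$ in the slice of $D$ at height $t$.

\begin{lem}\label{lem:seed}
For each integer $2\le t\le N+1$, the point $\pi(t)$ is a simple vertex of $D$. Its improving neighbors are simple vertices of height $t+1$, and one of them is $\pi(t+1)$. They are all tight on a common set of $n$ inequalities whose equations determine $\theta$.
\end{lem}

\begin{proof}
At $\pi(t)$, one of $y,y'$ is a vertex of $C$, say $y$, and the other is the midpoint of an edge of $\gamma$. Thus exactly $2n-1$ independent inequalities are tight. Releasing an inequality for $y'$ leaves $y$, and hence $\theta$, fixed. Releasing an inequality for $y$ moves $y$ along an edge of $C$, and traversing that edge would change $\theta$ by at least $2$. If $\theta$ increases, then $y'$ reaches its next vertex first, at height $t+1$. Again exactly $2n-1$ inequalities are tight there, and the $n$ inequalities for $y'$ determine $\theta$. Moving $y$ along $\gamma$ gives $\pi(t+1)$.
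\end{proof}

We add an entrance to $D$. Let $g_1,\dots,g_r\ge0$ be the inequalities tight at $\pi(3/2)$, and put
\[
B=D\cap\{3/2\le\theta\le N+3\}\cap\Big\{\sum_i g_i\le\beta+\beta'(\theta-3/2)\Big\}.
\]
Choose $\beta>0$ so small that the bottom face of $B$ is an $r$-simplex with $\pi(3/2)$ as a vertex. Choose $\beta'$ so large that the last inequality is strict on $D\cap\{\theta\ge2\}$. The only improving edge of $B$ at $\pi(3/2)$ leads to $\pi(2)$. Let $A$ be the simplex spanned by the bottom face of $B$ and the \textbf{apex} $(1/2,0)$.

Call the apex and $\pi(2),\dots,\pi(N+1)$ the \textbf{decision vertices}. Their \textbf{successors} are $\pi(3/2)$ and $\pi(3),\dots,\pi(N+2)$, respectively. At a decision vertex, every improving edge gains height exactly $1$. Moreover, the successor exceeds every other improving neighbor in $\zeta$ by at least some fixed $\kappa\in(0,1]$. The numbers $\beta,\beta',\kappa$ can be chosen with encoding length polynomial in $n$.

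The next lemma joins polytopes without creating shortcuts.

\begin{lem}\label{lem:chain}
Let $t_0<\dots<t_J$. Let $R_1,\dots,R_J$ be full-dimensional polytopes in $(\theta,\xi)$-space, where $R_j$ has height range $[t_{j-1},t_j]$, and where $R_j$ and $R_{j+1}$ have the same slice at height $t_j$. Let $\varphi$ be a convex piecewise linear function with breakpoints exactly $t_1,\dots,t_{J-1}$, and let $\widehat R_j$ be the lift of $R_j$ to $z=\varphi(\theta)$. Write $s_j=z-\varphi_j(\theta)$, where $\varphi_j$ is the $j$-th affine piece.

There is a polytope $Q$, given by an upper bound on $z$ and the \textbf{inequalities of index $j$}
\[
s_j\ge0,\qquad g+M_js_j\ge0\quad\text{for each suitably scaled facet inequality $g\ge0$ of $R_j$},
\]
for $1\le j\le J$, with the following properties.
\begin{enumerate}
\item[(a)] $Q\cap\{s_j=0\}=\widehat R_j$. The inequalities of index $j$ are strict at all other points of $\bigcup_l\widehat R_l$, and the bound on $z$ is strict on this union.
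\item[(b)] At a vertex of $\widehat R_j$ of height less than $t_j$, every improving edge of $Q$ lies in $\widehat R_j$.
\end{enumerate}
For rational data, $Q$ has polynomial encoding length, and the $M_j$ can be chosen from a bound on the encoding length of the data alone.
\end{lem}

\begin{proof}
Choose an interior point $o_j$ of $R_j$ that is higher than all vertices of height less than $t_j$. Scale each facet inequality so that $g(o_j)=1$. At a vertex of any $\widehat R_l$, either $s_j>0$ or the vertex belongs to $\widehat R_j$. Therefore (a) holds once the $M_j\ge1$ and the bound on $z$ are large enough.

Let $Q_j$ be the polyhedron defined by the inequalities of index $j$. In the coordinates $(\theta,\xi)$, its section at $s_j=b$ is
\begin{equation}\label{eq:dilate}
o_j+(1+M_jb)(R_j-o_j).
\end{equation}
So a vertex $v$ of $\widehat R_j$ has exactly one edge in $Q_j$ that leaves $\widehat R_j$, and this edge projects to the direction $v-o_j$. If $\theta(v)<t_j$, it goes down. By (a), this proves (b) unless $j>1$ and $\theta(v)=t_{j-1}$.

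In that case, inequalities of index $j-1$ are also tight at $v$. It suffices to make them strict on $Q_j\cap\{\theta>t_{j-1}\}$, for then an improving edge of $Q$ at $v$ begins along an edge of $Q_j$. Take a point of this set, with $s_j=b$. By \eqref{eq:dilate}, its projection is within $O(M_jb)$ of $R_j$. Every $x\in R_j$ is within $O(\theta(x)-t_{j-1})$ of the bottom face of $R_j$, as one sees by writing $x$ as a convex combination of vertices. That face lies in $R_{j-1}$. Hence every facet inequality $g$ of $R_{j-1}$ satisfies
\[
g\ge-c\,(M_jb+\theta-t_{j-1})
\]
at our point, with $c$ independent of the $M_l$. On the other hand, $s_{j-1}=b+\alpha(\theta-t_{j-1})$, where $\alpha>0$ is the change of slope of $\varphi$ at $t_{j-1}$. It is enough to take $M_{j-1}>c(M_j+1/\alpha)$, choosing the multipliers in decreasing order of $j$.

The polyhedron $Q$ is bounded: the sections \eqref{eq:dilate} show that a recession direction of $Q$ must have $s_j>0$ for every $j$, and we exclude such directions by making $\theta$ bounded, if necessary through two further inequalities that are strict on $\bigcup_l\widehat R_l$. We count these with the bound on $z$. All constants above are at most exponential in a polynomial of the encoding length, and the recursion for the $M_j$ is linear. This gives the last assertion.
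\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We place one copy of $A\cup B$ in each of $K$ \textbf{slots}, where $K$ is chosen at the end. Put
\[
\nu=4n+r,\qquad G=2(32\cdot4^L)^\nu,\qquad \sigma=\frac1{100K},\qquad \Lambda=\frac{100G}{\kappa}.
\]
Two small numbers $\rho\gg\tau>0$ will be fixed below. All distances are in the maximum norm.

\smallskip\noindent\emph{Step 1: each rule is locally monotone.}
For slot $i$, associate with $w=(w_1,w_2,w_3)\in[0,1]^{2n}\times[0,1]^{2n}\times[0,1]^r$ the vectors
\begin{equation}\label{eq:chart}
v=(i,i^2,0)+\sigma w_1,\qquad e=\rho\big((1,2i,0)+\sigma w_2\big),\qquad h=\tau(0,0,\mathbf 1+w_3).
\end{equation}
They represent a vertex, an edge from it, and a small displacement of the other end of that edge. Divide $[0,1]^\nu$ into $G^\nu$ cells. For a fixed rule, call a cell \textbf{positive} if $v+e+h\succ_v v+e$ throughout the cell. Call it \textbf{negative} if the reverse relation holds throughout.

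Substitute \eqref{eq:chart} into the polynomials that decide this comparison, and discard those that become identically zero. The product of the others has degree at most $4^L$. On a cell that misses its zero set, all signs are constant. By Lemma \ref{lem:grid}, at least half of the cells are therefore positive or negative.

\smallskip\noindent\emph{Step 2: the candidates.}
A \textbf{candidate} for slot $i$ is a cell together with a sign $\chi\in\{\pm1\}$. Let $(v^*,e^*,h^*)$ correspond to the center of the cell, and regard $h^*$ also as a vector in $\R^r$. Embed $A\cup B$ by the affine map
\[
(\theta,\xi)\longmapsto v^*+\theta e^*+(0,0,W\xi),\qquad W\xi=\chi\Lambda\,\zeta(\xi)\,h^*+\frac{\tau}{N}\,\xi.
\]
The matrix $W$ is invertible, since its eigenvalues are $\tau/N$ and $\tau/N+\chi\Lambda\zeta(h^*)$, and $\zeta(h^*)\ge\tau$. Then increase the $z$-coordinate of the apex by $\tau$, keeping the other vertices of $A$ fixed.

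Choose $\rho$, and then $\tau$, so small that for every candidate:
\begin{enumerate}
\item[(i)] the embedded copy lies within $\sigma/(4G)$ of $v^*$;
\item[(ii)] every improving edge vector at a decision vertex lies within $\rho\sigma/(4G)$ of $e^*$.
\end{enumerate}
Condition (ii) is possible because all these edges originally gain height $1$, and $W$ is proportional to $\tau$. Both numbers need only polynomially many bits in $n$, $L$ and $\log K$.

Let $u$ be the successor of a decision vertex, and let $u'$ be another improving neighbor. Let $\delta$ be the difference of their original $\xi$-coordinates, so that $\zeta(\delta)\ge\kappa$ and $\|\delta\|_\infty\le N$. Put $\ell=\lfloor\Lambda\zeta(\delta)\rfloor\ge100G$. Since $\|h^*\|_\infty\le2\tau$, we have
\begin{equation}\label{eq:steps}
u-u'=\chi\ell h,\qquad h\in\{0\}\times\{0\}\times\R^r,\qquad \|h-h^*\|_\infty\le\frac{3\tau}{\ell}<\frac{\tau}{4G}.
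\end{equation}

\smallskip\noindent\emph{Step 3: the polytope.}
Choose any one candidate for each slot. Join the top face of each copy of $B$ to the next apex by a pyramid. In the $(\theta,z)$-plane, the copies of $A$ and $B$ in slot $i$ project to segments with slopes within $1/10$ of $2i$. The slope for $A$ is the smaller one, because we raised the apex. The next pyramid projects to a segment with slope within $1/4$ of $2i+1$. The slopes thus increase strictly, and Lemma \ref{lem:chain} gives a polytope $Q$ with $O(nK)$ inequalities.

Let $P=Q_\varepsilon$, where the inequalities belonging to copies of $A$ are relaxed by the smallest amounts. Use the same multipliers $M_j$, the same numbering and the same $\varepsilon$ for all choices of candidates. Choose the interior points $o_j$ for $A$ and $B$ from their own candidate alone.

For small $\varepsilon$, each copy of $A$ survives as a simplex of $P$ at whose vertices only its own inequalities are tight. Indeed, any other inequality that was tight there has been relaxed by a much larger amount. The decision vertices in $B$ and their improving neighbors are already simple in $Q$, so they survive too. We keep the names of all these vertices. Their positions in $P$ depend only on their own slot and candidate.

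The improving neighbors of a decision vertex still have exactly the same $\theta$ and $z$. To see this, note that they share the perturbed equation for $s_j$. In $A$ they also share the equation of the top facet, and in $B$ they share the $n$ equations of Lemma \ref{lem:seed}. These equations determine $\theta$ and $z$. Consequently, for an $\varepsilon$ of polynomial encoding length, (i), (ii) and \eqref{eq:steps} hold for these vertices of $P$ with $2G$ in place of $4G$.

Start at the first apex. We claim that every monotone path to an optimum visits every apex. As $\varepsilon\to0$, the path tends to a monotone path of $Q$, with repetitions. By Lemma \ref{lem:chain}(b), that path stays in the chain of pieces. It therefore passes through each apex of $Q$ and leaves along an edge of $A$. This edge is tight on exactly $2n-1$ inequalities, so only one edge of $P$ tends to it. That edge starts at the corresponding apex of $P$, which proves the claim.

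Say that a candidate \textbf{traps} a rule if, at each of its decision vertices, the rule prefers the successor to all other improving neighbors. A trapped rule moves from the apex to $\pi(3/2)$. It must then reach $\pi(2)$, since $\pi(3/2)$ has only one improving edge in $Q$. After that it makes the $N$ pivots to $\pi(N+2)$.

\smallskip\noindent\emph{Step 4: each rule is trapped by a quarter of the candidates.}
Let $v$ be a decision vertex, and let $u,u',h,\ell$ be as in \eqref{eq:steps}. For every point $x$ of the segment $[u,u']$, the triple $(v,x-v,h)$ corresponds under \eqref{eq:chart} to a point of the candidate's cell. If the cell is positive and $\chi=1$, then
\[
u=u'+\ell h\succ_v\dots\succ_v u'+h\succ_v u'.
\]
If the cell is negative and $\chi=-1$, then
\[
u\succ_v u+h\succ_v\dots\succ_v u+\ell h=u'.
\]
In both cases transitivity gives $u\succ_v u'$. By Step 1, in every slot each rule is trapped by at least a quarter of the $2G^\nu$ candidates.

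\smallskip\noindent\emph{Step 5: choosing the candidates.}
Over all slots and candidates, trapping depends on at most $T=K\cdot2G^\nu(N+1)\cdot2n$ comparisons of fixed triples of points. Call two rules equivalent if they agree on all of them. These comparisons are decided by at most $2^LT$ polynomials in $a\in\R^p$. The number of equivalence classes is therefore at most
\[
E=(c_04^LT)^p,\qquad\text{where}\qquad \log E=O\big(p(n^2L+\log K)\big).
\]
By Step 4 and averaging, given any set of classes and any slot, some candidate traps at least a quarter of those classes. Choosing greedily, any $K_0$ consecutive slots can be filled so that every rule is trapped in one of them, provided $(3/4)^{K_0}E<1$.

Take $K=(k+1)K_0$. The condition then holds for some
\[
K_0=O\big(p(n^2L+\log(p(k+1)))\big).
\]
Fill each of the $k+1$ groups of $K_0$ slots in this way. If the rule is replaced at most $k$ times, some group is traversed by a single rule. That rule makes at least $N=2^n$ pivots there. The polytope has $O(nK)$ facets and polynomial encoding length.
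\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:programs}]
We use the usual translation of programs into sign conditions, as in \cite{GJ}. Apart from the values of at most $2s$ constants, there are $2^{O(s\log(ns))}$ programs of size $s$. Each has at most $3^s$ execution paths. Along one path, every computed value is a quotient of polynomials of degree $2^{O(s)}$ in the inputs and constants. A comparison of two scores is decided by the signs of these polynomials and of the cross-multiplied differences of outputs. The coordinates of $u-u'$ decide ties. Use one more parameter for the index of the program, which is identified by comparing it with each possible index. All the rules then form one family with $p\le2s+1$ and $L=O(s\log(ns))$, and Theorem \ref{thm:main} applies.
\end{proof}

Our construction spends new facets on every slot, so the linear program is larger than the programs it defeats. It would be interesting to reverse this relation.

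\begin{op}
Is there one family of linear programs, of size polynomial in $n$, on which scoring programs of every polynomial size need $2^{\Omega(n)}$ pivots for all large $n$?
\end{op}

\section{Curved Shadows and Shadows of Cubes}

Black and Xue \cite{BX} widen a thin cone of bad directions by a linear map, and then cover all directions by copies of it. We use their idea with one further observation: every curve that stays in such a cone is bad, whether or not it is straight. By repeating the construction at many scales, we force a curve with few optima to keep changing direction.

We use regular triangulations \cite{DRS}. A finite set of points $a\in\R^n$ with generic heights $\omega(a)$ defines a simple polyhedron $\{(x,z):a^{\intercal}x+z\le\omega(a)\text{ for all }a\}$. The normal cones of its vertices are the cones over the maximal cells of the induced triangulation, placed in $\R^n\times\{1\}$.

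\begin{proof}[Proof of Theorem \ref{thm:curves}]
Translate $C$ so that the origin is interior, and triangulate its polar by coning the facets to the origin. This is a regular triangulation with $2n+1$ points. Near the origin it agrees with the normal fan of $C$. The objectives $ty_n-q$, for $0\le t\le2N-2$, pass through all $N$ normal cones. They cross each of $N-1$ walls transversally at a relative interior point. Scale this segment so that it lies in the interior of the polar, and move the origin to its first endpoint. Call the cell containing that endpoint \textbf{central}.

Let $\Gamma$ be a sufficiently thin open convex cone around the segment, with apex at the new origin. The walls cut $\Gamma$ in disjoint bounded cross-sections, each contained in the relative interior of its wall. Hence any curve in $\Gamma$ from the interior of the central cell to the outside of the triangulation meets the interiors of all $N-1$ other cells. For $1\le j\le n$, put
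\[
\Gamma_{j,\pm}=\{\eta\ne0:\ \pm2\eta_j\ge\|\eta\|_\infty\}.
\]
Each of these cones is pointed, so after a linear map we may assume that $\Gamma\supseteq\Gamma_{j,\pm}$. Call the resulting triangulation a seed of type $(j,\pm)$.

Begin with a simplex containing the origin in its interior. Insert a tiny copy of a seed into the interior of the current central cell, and repeat. Each insertion can be made regular, keeping all cells of the seed and all old noncentral cells. Indeed, let $H$ be the old lifting function and let $\omega$ be the heights of the seed. Give the new points the heights $H(a)+\delta(\omega(a)-b)$, with $b$ large and then $\delta>0$ small, and perturb them generically.

Perform $2n^2k$ rounds, each inserting one seed of each of the $2n$ types. Choose the scales so that the seeds are separated by boxes centered at the origin. Each box lies in the interior of the preceding central cell and contains the next seed in its interior. Finally, insert one simplex around the origin inside the last box, and let $u$ be its vertex. Bound the polyhedron by $z\ge-Z$ for large $Z$, and let $v$ be a vertex on this new facet. The resulting polytope is simple and has $O(n^4k)$ facets.

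A curve from the normal cone of $u$ to that of $v$ must reach the boundary of the cone over the initial simplex. Until then, rescale it to the form $(\eta(t),1)$. Thus $\eta$ starts inside all the boxes and leaves all of them. For each round, consider the interval from the first time $\eta$ reaches the boundary of that round's innermost box to the first time it reaches the boundary of its outermost box. At the start of this interval, $\pm\eta_j=\|\eta\|_\infty$ for some $j$ and some sign.

If $\eta$ stays in $\Gamma_{j,\pm}$ throughout the interval, then it crosses the seed of that type inside $\Gamma$, and we are done. Otherwise it reaches a hyperplane $2\eta_j=\pm\eta_l$ with $l\ne j$. This hyperplane did not contain $\eta$ at the start of the interval, so the round contributes a new component to its preimage. There are fewer than $2n^2$ such hyperplanes. If this happened in all $2n^2k$ rounds, one preimage would have more than $k$ components, which is impossible.
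\end{proof}

On a cube, one can choose the shadow so that it optimizes over a flag of faces, spending at most one step on each.

\begin{proof}[Proof of Theorem \ref{thm:cubes}]
Let $v$ be the starting vertex. Choose $c$ to be maximized at the target and to take distinct values on all vertices. We show by induction on $n$ that, for every such $c$, some $w$ maximized only at $v$ gives a shadow path of length at most $n$. The case $n=0$ is trivial.

Every vertex except the one opposite to $v$ lies on a facet through $v$. Choose a facet $F$ through $v$ that contains the $c$-largest of these vertices. Then at most one vertex of the cube is better than the optimum of $F$. By induction, some $w'$ gives a shadow path of length at most $n-1$ in $F$. Choose $\lambda_0$ so that $w'+\lambda_0c$ is maximized on $F$ only at the optimum of $F$.

Let $a$ be an outer normal of $F$, and put $w=w'+Ma$. For large $M$, all maximizers of $w+\lambda c$ with $0\le\lambda\le\lambda_0$ lie in $F$. The path for $w$ therefore begins with the path for $w'$. Afterwards $c$ can only increase, so at most one more step is taken.
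\end{proof}

The proof chooses each facet by comparing the optima of several faces, so it does not give a new way to solve the linear program. For general polytopes, the main question left by Theorem \ref{thm:curves} is whether the order of the curve can greatly exceed the number of facets.

\begin{op}
Are there polytopes with polynomially many facets in $n$, and pairs of vertices on them, between which curves of every polynomial order have $2^{\Omega(n)}$ optima?
\end{op}

\begin{thebibliography}{99}

\bibitem{AZ} N. Amenta and G. M. Ziegler, \emph{Deformed products and maximal shadows of polytopes}, Contemp. Math. \textbf{223} (1999), 57--90.

\bibitem{BDM} J. Balig\'acs, Y. Disser, and N. Mosis, \emph{Finding the sink of an acyclic unique sink orientation takes superpolynomial time}, arXiv:2612.37748.

\bibitem{Bla} A. E. Black, \emph{Exponential lower bounds for many pivot rules for the simplex method}, arXiv:2403.04886.

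\bibitem{BDLS} A. E. Black, J. A. De Loera, N. L\"utjeharms, and R. Sanyal, \emph{The polyhedral geometry of pivot rules and monotone paths}, arXiv:2201.05134.

\bibitem{BX} A. E. Black and L. Xue, \emph{Any proof of polynomial Hirsch must be completely incoherent}, arXiv:2607.11628.

\bibitem{DRS} J. A. De Loera, J. Rambau, and F. Santos, \emph{Triangulations: Structures for Algorithms and Applications}, Springer, 2010.

\bibitem{DLMM} Y. Disser, G. Loho, M. Maat, and N. Mosis, \emph{Lower bounds for ranking-based pivot rules}, arXiv:2512.16684.

\bibitem{DM} Y. Disser and N. Mosis, \emph{A unified worst case for classical simplex and policy iteration pivot rules}, arXiv:2309.14034.

\bibitem{GHOT} B. G\"artner, C. Helbling, Y. Ota, and T. Takahashi, \emph{Large shadows from sparse inequalities}, arXiv:1308.2495.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning \textbf{18} (1995), 131--148.

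\bibitem{GS} D. Goldfarb and W. Y. Sit, \emph{Worst case behavior of the steepest edge simplex method}, Discrete Appl. Math. \textbf{1} (1979), 277--285.

\bibitem{Jer} R. G. Jeroslow, \emph{The simplex algorithm with the pivot rule of maximizing criterion improvement}, Discrete Math. \textbf{4} (1973), 367--377.

\bibitem{Kal} G. Kalai, \emph{Upper bounds for the diameter and height of graphs of convex polyhedra}, Discrete Comput. Geom. \textbf{8} (1992), 363--372.

\bibitem{KM} V. Klee and G. J. Minty, \emph{How good is the simplex algorithm?}, Inequalities III, Academic Press, 1972, 159--175.

\bibitem{Mil} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. \textbf{15} (1964), 275--280.

\bibitem{PR} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{316} (1993), 573--577.

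\bibitem{Hirsch} \emph{Superpolynomial graph diameter of simple polytopes}, 2026; cited as reported in \cite{BDM}.

\bibitem{War} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.

\end{thebibliography}

\end{document}
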